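# THE JACKKNIFE FOR CONSTRAINED AND PENALIZED SEMIPARAMETRIC LIKELIHOOD: VALIDITY FOR EVERY NUMBER OF BLOCKS

Claude

*Autonomous unpublished manuscript*

We study the block jackknife for the regression parameter in partly linear models fitted by a smooth concave likelihood under a convex constraint and a convex penalty. Neither the constraint nor the penalty need be smooth. If the nuisance function converges at rate $r_n$, the usual conditions for asymptotic normality justify $m=o(1/(nr_n^4))$ blocks, and this range is shown to be sharp. One further condition allows the effect of a single observation to be evaluated to within $o(1/n)$. The jackknife is then valid uniformly over all numbers of blocks, including the delete-one jackknife. We verify this condition for partly linear transformation models with current status data, with any number of monotone and spline components and without assuming that the model is correct. This answers a question of Ma and Kosorok on how large the number of blocks may be.

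*AMS 2000 subject classifications.* Primary 62G09, 62G20; secondary 62G08, 62N02.

*Key words and phrases.* Current status data, influence function, jackknife, penalized likelihood, shape constraints, stability.

**1. Introduction.** In the partly linear transformation model for current status data, an event indicator $\Delta$ recorded at an inspection time $V$ satisfies

$$(1.1)\qquad P(\Delta=1\mid Z,V,W)=F(\beta'Z+h(W)+H(V)),$$

where $F$ is known, $h$ is smooth and $H$ is nondecreasing. Ma and Kosorok [16], extending work of Huang [12], proved that the penalized maximum likelihood estimator of $\beta$ is efficient, although $H$ is estimated only at the cube-root rate. The limiting covariance involves a projection with no closed form. They therefore proposed to divide the sample into $m$ blocks, refit with each block omitted, and studentize by the spread of the refits.

Their theory covers fixed $m$, and their Remark 17 leaves the choice of $m$ open. More blocks give tighter confidence regions, but the linear expansion of the estimator must then hold more accurately and for more refits at once. They suspected that a failure of this kind caused the overcoverage they observed with $m=40$ and $n=400$.

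The question is an old one for other estimators. The jackknife interval is due to Tukey [27]. It was justified for parametric maximum likelihood by Brillinger [6], with fixed $m$, and by Reeds [22], with $m=n$. The delete-one jackknife fails for the median [10], and its general theory rests on differentiability of the underlying functional [24]. For less regular estimators, Shao and Wu [25] showed that it suffices to delete enough observations to dominate the remainder. Recent work treats smooth estimating equations of growing dimension [15], and semiparametric estimators under assumptions on how the remainder changes when data are deleted [13, 14].

Shape-constrained estimators are not differentiable functions of the data, since deleting an observation can create or destroy knots. Inference in such semiparametric models has relied instead on the profile likelihood [9, 19, 20] or the bootstrap [8, 17]. We know of no earlier proof that the ordinary jackknife is consistent for them.

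We show that it is, and that the reason is general. Let $\hat\beta_n$ be the estimator, $\check\beta_n$ the estimator with the first observation removed, and $\varphi$ the influence function. Our main result is that

$$(1.2)\qquad E\,|n(\hat\beta_n-\check\beta_n)-\varphi(X_1)|^2\to0$$

for a broad class of convex constraints and penalties. It follows that the block jackknife is valid uniformly over all $m\le n$.

Three points shape the argument. First, (1.2) lies beyond asymptotic linearity. In model (1.1), the standard argument bounds the remainder by $n^{-2/3}$, which is far larger than the effect $1/n$ of one observation. We show by example that the standard conditions can all hold while (1.2) fails. Second, the estimator cannot be differentiated. We compare the two fits by a variational inequality along a least favorable submodel, and bound every error by the gap between in-sample and out-of-sample log-likelihood. The link between this gap and stability comes from learning theory [5, 23]. Third, entropy bounds are too weak to finish the argument for monotone functions. We use the binary responses to bound the number of jumps of each fitted monotone component.

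Sections 2 and 3 give the assumptions and define the estimator and the jackknife. Section 4 determines the range of $m$ that the standard conditions justify. Section 5 contains the main results, and Section 6 applies them to current status data. All proofs are in Section 7.

**2. The data setup and model assumptions.**

2.1. *Data and model assumptions.* We observe i.i.d. copies $X_1,\dots,X_n$ of $X=(Y,Z,T)$, with law $P$ and empirical measure $\mathbb P_n$. Here $Z\in\mathbb R^d$, and $T$ collects the remaining covariates. We write $\theta$ both for a pair $(\beta,\eta)$ and for the function $\beta'z+\eta(t)$. Given a log-likelihood $\ell(y,u)$, with dots denoting derivatives in $u$, put $\ell_\theta=\ell(Y,\theta(Z,T))$ and $Q_\theta=\dot\ell(Y,\theta(Z,T))$. The model need not be correctly specified.

A1. $Z$ is bounded. The parameter set $\Theta$ is convex, and $|\beta|$ and $\sup|\eta|$ are bounded over $\Theta$.

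A2. On an interval containing all values of all $\theta\in\Theta$, and uniformly in $y$, the functions $\ell,\dot\ell,\ddot\ell$ are bounded, $\ddot\ell$ is Lipschitz, and $-\ddot\ell$ is bounded away from zero.

A3. Some $\theta_0=(\beta_0,\eta_0)$ maximizes $P\ell_\theta$ over $\Theta$. Put $\omega=-\ddot\ell(Y,\theta_0(Z,T))$. There is a bounded $\mathbb R^d$-valued function $k_0(z,t)$ such that $\zeta=\omega k_0$ satisfies
$$P\zeta Z'=\mathrm{Id},\qquad P\zeta\eta=0\quad\text{for all }(\beta,\eta)\in\Theta.$$
The covariance matrix $\Sigma$ of $\varphi=Q_{\theta_0}k_0$ is nonsingular.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. A statement holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-3})$.

2.2. *Examples.* Condition A2 holds for least squares and for canonical generalized linear models when the response is bounded. It holds for

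$$(2.1)\qquad \ell(\delta,u)=\delta\log F(u)+(1-\delta)\log\{1-F(u)\}$$

when $F$ is the extreme value, logistic, odds-rate or normal distribution; see Lemma 1 of [16] for the concavity.

In A3 one takes

$$(2.2)\qquad k_0=I_0^{-1}\{z-\tilde\eta(t)\},\qquad I_0=P\omega(Z-\tilde\eta)(Z-\tilde\eta)',$$

where $\tilde\eta$ is the $\omega$-weighted least squares projection of $Z$ on the closed span of the nuisance functions. If the model is correct, $\varphi$ is the usual efficient influence function and $\Sigma=I_0^{-1}$. Otherwise $\Sigma$ is a sandwich covariance.

**3. Penalized estimation and the block jackknife.** The estimator $\hat\theta_n=(\hat\beta_n,\hat\eta_n)$ maximizes

$$M_n(\theta)=\sum_{i=1}^n\ell_\theta(X_i)-n\,\mathrm{pen}_n(\theta),\qquad \mathrm{pen}_n(\theta)=\lambda_n^2J^2(\eta)+\mathcal P_n(\theta),$$

over $\Theta$. The seminorm $J$ comes from a semi-inner product, and $\mathcal P_n:\Theta\to[0,\infty]$ is convex. Either may be zero, and the penalty is nonrandom. Let $\check\theta_n=(\check\beta_n,\check\eta_n)$ maximize $M_n(\theta)-\ell_\theta(X_1)$. We assume that both maximizers exist and are chosen as measurable symmetric functions of the observations they use. We call them the *two fits*.

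The following conditions are of the kind normally used to prove asymptotic normality; compare [12, 16, 20]. They involve a constant $s_0>0$ and a rate $r_n$ with $n^{-1/2}\le r_n=o(n^{-1/4})$.

B1. W.h.p., for each of the two fits $\theta$, the following are at most $r_n^2$:
$$|\mathbb P_n(\ell_\theta-\ell_{\theta_0})|,\quad P(\ell_{\theta_0}-\ell_\theta),\quad(\mathbb P_n+P)(\theta-\theta_0)^2,\quad|(\mathbb P_n-P)\zeta(\theta-\theta_0)|.$$

B2. Each fit $\theta$ determines a vector $k_\theta$ of $d$ directions such that, w.h.p., the following hold. First, $(\mathbb P_n+P)|k_\theta-k_0|^2\le r_n^2$. Second, for each coordinate $k$ of $k_\theta$ and all $|s|\le s_0$, we have $\theta+sk\in\Theta$. Third, on this interval $s\mapsto\mathrm{pen}_n(\theta+sk)$ is twice differentiable, and both it and its second derivative are at most $r_n^2$.

B3. For each coordinate $k$ of $k_0$ and all $|s|\le s_0$, we have $\theta_0+sk\in\Theta$ and $\mathrm{pen}_n(\theta_0+sk)\le r_n^2$.

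REMARK 1. Condition B2 asks for an approximately least favorable submodel through the fit. Smoothness is required only along that line. For example, let $\phi$ be Lipschitz and $s$ small. Then $H+s\phi(H)$ is monotone whenever $H$ is, and for a step function $H$ its total variation is linear in $s$.

We define the jackknife as in [16]. For $d<m\le n$, put $b=\lfloor n/m\rfloor$ and $n'=(m-1)b$, and note that $n'\ge n/4$. Choose disjoint blocks $B_1,\dots,B_m$ of $b$ indices each, independently of the data. Let $\hat\beta_{(j)}$ be the estimator computed from the $n'$ observations in the blocks other than $B_j$, and let $\bar\beta$ be the average of these $m$ refits. Set

$$S^*_{n,m}=n'\sum_{j=1}^m(\hat\beta_{(j)}-\bar\beta)(\hat\beta_{(j)}-\bar\beta)',\qquad \mathcal T_{n,m}=n(\hat\beta_n-\beta_0)'[S^*_{n,m}]^{-1}(\hat\beta_n-\beta_0).$$

The case $m=n$ is the ordinary jackknife. We say that the jackknife is *valid up to* $m_n$ if

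$$\sup_{d<m\le m_n}\ \sup_x\left|P(\mathcal T_{n,m}\le x)-P\Big(\frac{d(m-1)}{m-d}F_{d,m-d}\le x\Big)\right|\to0,$$

where $F_{d,m-d}$ has an $F$ distribution. For a sequence $a_n$, we write $\bar a_n=\max_{n/4\le j\le n}a_j$.

**4. What the standard conditions give.**

THEOREM 1. *Assume* A1–A3 *and* B1–B3. *Then $P\varphi=0$ and, w.h.p.,*
$$|\hat\beta_n-\beta_0-\mathbb P_n\varphi|\le Cr_n^2.$$
*The jackknife is valid up to any $m_n\le n$ with $m_nn\bar r_n^4\to0$.*

For a cube-root nuisance estimator, this allows $m=o(n^{1/3})$. The next theorem shows that these conditions give no more.

THEOREM 2. *Let $1/4<a<1/2$. There is a least squares problem with $d=1$ and a convex penalty that satisfies* A1–A3 *and* B1–B3 *with $r_n=Cn^{-a}$ and has the following property. For every sequence $m=m_n\le n$ with $mnr_n^4\to\infty$, the statistic $S^*_{n,m}$ converges in distribution to a nonconstant limit.*

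Thus the concern raised in [16] is justified for general convex penalties.

**5. Validity for every number of blocks.** The additional condition concerns the difference between the two fits. Write $\|u\|_n^2=\mathbb P_nu^2+\lambda_n^2J^2(u)$.

C. There are $K_n$ and $\epsilon_n$, with $K_nr_n^2\to0$ and $\epsilon_n\to0$, such that w.h.p.
$$(5.1)\qquad|\mathbb P_n\zeta(\hat\eta_n-\check\eta_n)|\le(K_n/n)^{1/2}\|\hat\eta_n-\check\eta_n\|_n+\epsilon_n/n.$$

Since $\zeta$ is orthogonal to the nuisance functions, (5.1) is what one expects when the difference ranges over about $K_n$ dimensions. Nothing is assumed about the size of the difference.

THEOREM 3. *Assume* A1–A3, B1, B2 *and* C. *Put $\kappa_n=nr_n^4+K_nr_n^2+\epsilon_n^2+n^{-1}\log^2n$. Then*
$$E\,|n(\hat\beta_n-\check\beta_n)-\varphi(X_1)|^2\le C\kappa_n\to0.$$

THEOREM 4. *Assume* A1–A3, B1–B3 *and* C. *Then the jackknife is valid up to $m_n=n$. Moreover,*
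$$E|S^*_{n,m}-\Sigma|\le C(m^{-1/2}+\bar\kappa_n^{1/2})\qquad\text{for all }d<m\le n.$$

REMARK 2. Every sequence $m\to\infty$ therefore gives a consistent covariance estimator. The resulting confidence ellipsoid is asymptotically the one that would be used if $\Sigma$ were known. To first order, only computing time limits $m$.

REMARK 3. In Theorem 4, B3 is used only to obtain $\hat\beta_n-\beta_0=\mathbb P_n\varphi+o_p(n^{-1/2})$ with $P\varphi=0$. Any other proof of this expansion will serve, as is convenient for sieves. Smoothness of $\ell$ cannot be dropped, as the median shows.

The next lemma gives two ways to obtain (5.1), whatever the convex constraint may be.

LEMMA 1. *Assume* A1–A3, *and let $\mathcal E$ be the set of $\eta$ occurring in parameters with finite penalty.*

(i) *Suppose that $\sup u^2\le L_n\{Pu^2+\lambda_n^2J^2(u)\}$ on the span of $\mathcal E$, where $L_n\log n=o(n^{1/2})$. Then* (5.1) *holds w.h.p. with $K_n=CL_n\log^2n$ and $\epsilon_n=0$.*

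(ii) *Suppose that $E[\zeta\mid T]=0$. Suppose also that, for some $\gamma\in(0,1)$, the $\epsilon$-entropy of $\mathcal E$ in every empirical $L_2$ norm is at most $C\epsilon^{-\gamma}$. Then* (5.1) *holds w.h.p. with $K_n=Cn^{\gamma/(2-\gamma)}\log^6n$ and $\epsilon_n=C/\log n$.*

REMARK 4. Part (i) applies to spline sieves and kernel penalties, with any shape restriction or further convex penalty added. With the usual rate $r_n=n^{-1/(2+\gamma)}$, part (ii) yields condition C when $\gamma<2\sqrt2-2$. This includes bounded convex functions of one variable, for which $\gamma=1/2$. Monotone functions have $\gamma=1$ and need a different argument.

**6. Current status data.** Let $Y=\Delta$, let $\ell$ be given by (2.1), and let $T=(V_1,\dots,V_p,W_1,\dots,W_q)\in[0,1]^{p+q}$ with $p\ge1$. The nuisance function is

$$\eta(t)=\alpha+\sum_{r=1}^pH_r(v_r)+\sum_{r=1}^qh_r(w_r),\qquad\int_0^1H_r=\int_0^1h_r=0.$$

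Each $H_r$ is nondecreasing. Each $h_r$ has $J^2(h_r)=\int_0^1(h_r^{(\nu)})^2<\infty$, for a fixed integer $\nu\ge1$. Model (1.1) is the case $p=q=1$. Larger $p$ allows monotone covariate effects, as in [2, 7].

The set $\Theta$ is defined by requiring that

$$(6.1)\qquad|\alpha|,\quad|\beta|,\quad\sup|h_r|,\quad H_r(1)-H_r(0)$$

be at most a constant $c_0$. The penalty is $\lambda_n^2J^2(\eta)=\lambda_n^2\sum_rJ^2(h_r)$. Maximizers exist by Helly's theorem and compact Sobolev embedding. We assume the following.

D1. $Z$ is bounded and $E\operatorname{var}(Z\mid T)$ is positive definite. The density of $T$ and the probability $P(\Delta=0\mid Z,T)$ are bounded away from zero, and the density is bounded.

D2. $F$ has a positive density and three continuous derivatives. The second derivatives of $\log F$ and $\log(1-F)$ are negative.

D3. $P\ell_\theta$ has a maximizer $\theta_0\in\Theta$, at which the quantities (6.1) are less than $c_0$.

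D4. Let $\tilde\eta=\tilde\alpha+\sum_r\tilde H_r+\sum_r\tilde h_r$ be the $\omega$-weighted projection of $Z$ on the square-integrable additive functions of $T$. Then $J(\tilde h_r)<\infty$ coordinatewise, and $\tilde H_r=\phi_r\circ H_{0r}$ with $\phi_r$ Lipschitz.

D5. $cn^{-\nu/(2\nu+1)}\le\lambda_n\le Cn^{-1/4}/\log^2n$.

REMARK 5. Condition D4 corresponds to condition D1 of [16] together with the assumption on $H_0^{-1}$ in their Theorem 6. Condition D5 includes their choice $\lambda_n=n^{-1/3}$ and the usual spline choice $n^{-\nu/(2\nu+1)}$. Our estimator differs from theirs in bounding the range of $H$, as is done in [20], and in the centering of $h$. We do not treat unbounded $H$ or a data-dependent $\lambda_n$.

LEMMA 2. *Under* D1–D5, *conditions* A1–A3 *and* B1–B3 *hold with $r_n=C(n^{-1/3}+\lambda_n)$. W.h.p., both fits satisfy $|\alpha|\le c_0-c$ and $\lambda_nJ(\eta)\le r_n$.*

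Order the observations by $V_r$. A *jump* of a function of $v_r$ is a pair of consecutive observations at which its values differ.

LEMMA 3. *Under* D1–D5, *w.h.p., every monotone component of each of the two fits has at most $Cn^{1/2}\log n$ jumps.*

In ordinary isotonic regression the expected number of jumps is $O(n^{1/3})$ [18]. Lemma 3 is cruder, but it allows for all the other fitted components.

LEMMA 4. *Assume* D1–D5, *and let $K=\lceil C_0n^{1/2}\log n\rceil$ for a constant $C_0$. W.h.p.,*
$$|\mathbb P_n\zeta u|\le C(K/n)^{1/2}\log n\,\|u\|_n$$
*for all $u=\sum_ru_r(v_r)+\sum_rf_r(w_r)$ such that each $u_r$ has at most $K$ jumps and each $J(f_r)$ is finite.*

THEOREM 5. *Assume* D1–D5. *Then $n^{1/2}(\hat\beta_n-\beta_0)\to N(0,\Sigma)$ in distribution, and*
$$E\,|n(\hat\beta_n-\check\beta_n)-\varphi(X_1)|^2\le C(n^{-1/6}+n^{1/2}\lambda_n^2)\log^3n\to0.$$
*The block jackknife is valid uniformly over all $d<m\le n$. Whenever $m\to\infty$, $S^*_{n,m}\to\Sigma$ in mean. If the model is correct, $\Sigma$ is the inverse of the efficient information.*

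REMARK 6. The refits may use either $\lambda_{n'}$ or $\lambda_n$, since both satisfy D5 at sample size $n'$ with suitable constants. Theorem 5 says that there is no asymptotic upper limit on $m$ in model (1.1). It does not exclude overcoverage in small samples.

**7. Proofs.** We use the following standard results, along with symmetrization, the contraction inequality and Dudley's entropy bound.

T1. (Efron–Stein [11].) If $g$ is a function of independent variables, then $E|g-Eg|^2\le\frac12\sum_iE|g-g^{(i)}|^2$. Here $g^{(i)}$ has the $i$th variable replaced by an independent copy.

T2. (Pinelis [21].) A sum of $n$ independent centered Hilbert space variables of norm at most $B$ exceeds $x$ in norm with probability at most $2\exp\{-x^2/(2nB^2)\}$.

T3. (Tropp [26].) Suppose that $\sup g^2\le BPg^2$ on a space of dimension $k$. Then $\mathbb P_ng^2\ge\frac12Pg^2$ on that space, except with probability $ke^{-n/(8B)}$.

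T4. (Talagrand's inequality; see [4].) Let $\Xi$ be the supremum of $|(\mathbb P_n-P)g|$ over a class bounded by $B$ with variances at most $\delta^2$. Then $\Xi\le C\{E\Xi+\delta(x/n)^{1/2}+Bx/n\}$, except with probability $2e^{-x}$.

T5. For $\lambda\le1$ and $D=\lambda^{-1/(2\nu)}$, Sobolev interpolation gives
$$\sup|f|\le CD\{\|f\|_2+\lambda J(f)\},\qquad\|f'\|_2\le CD^2\{\|f\|_2+\lambda J(f)\}.$$
For $A\ge1$, the class $\{\sup|f|\le c_0,\ J(f)\le A\}$ has uniform-norm $\epsilon$-entropy at most $C(A/\epsilon)^{1/\nu}$ [3].

T6. ([28], Theorem 2.7.5 and Lemma 3.4.2.) For $\delta\ge n^{-1/3}$, the uniformly bounded monotone functions within $L_2(P)$ distance $\delta$ of a given one, centered at that function, have Rademacher average at most $C(\delta/n)^{1/2}$.

We first reduce the jackknife to a single quantity. Define $R_j$ by letting $\hat\beta_{(j)}-\beta_0-R_j$ be the average of $\varphi$ over the observations used in the $j$th refit. Let $\bar R$ be the average of the $R_j$, and put
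$$\rho_{n,m}=n'E\sum_{j=1}^m|R_j-\bar R|^2.$$

LEMMA 5. *Suppose that $P\varphi=0$ and $\hat\beta_n-\beta_0=\mathbb P_n\varphi+o_p(n^{-1/2})$. Then*
$$E|S^*_{n,m}-\Sigma|\le C(m^{-1/2}+\rho_{n,m}^{1/2}+\rho_{n,m}).$$
*If $\sup_{d<m\le m_n}\rho_{n,m}\to0$, the jackknife is valid up to $m_n$.*

PROOF. Let $\Gamma_j=b^{-1/2}\sum_{i\in B_j}\varphi(X_i)$, with sample mean $\bar\Gamma$ and sample covariance $S_\Gamma$. Then
$$\sqrt{n'}(\hat\beta_{(j)}-\bar\beta)=-(m-1)^{-1/2}(\Gamma_j-\bar\Gamma)+\sqrt{n'}(R_j-\bar R).$$
By the Cauchy–Schwarz inequality,
$$E|S^*_{n,m}-S_\Gamma|\le\rho_{n,m}+2(\rho_{n,m}\operatorname{tr}\Sigma)^{1/2}.$$
The $\Gamma_j$ are i.i.d. with covariance $\Sigma$ and bounded fourth moments. Hence $E|S_\Gamma-\Sigma|\le Cm^{-1/2}$, which gives the first claim.

For the second claim, it suffices to consider subsequences along which $m$ is constant or tends to infinity. If $m$ is constant, then $n^{1/2}(\hat\beta_n-\beta_0)=m^{1/2}\bar\Gamma+o_p(1)$, and the $\Gamma_j$ converge to i.i.d. $N(0,\Sigma)$ vectors. So $\mathcal T_{n,m}$ converges to Hotelling's statistic, which has the stated law. If $m\to\infty$, both $\mathcal T_{n,m}$ and the reference law converge to $\chi^2_d$. The limits are continuous, so the convergence is uniform in $x$. □

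PROOF OF THEOREM 1. By B3, $s\mapsto P\ell_{\theta_0+sk}$ is maximal at zero for each coordinate $k$ of $k_0$. Hence $P\varphi=0$.

Work on the events in B1 and B2. Drop the subscript $n$ from the fits, and fix corresponding coordinates $k$, $k_0$ and $\zeta$ of $k_{\hat\theta}$, $k_0$ and $\zeta$. The function $s\mapsto\mathrm{pen}_n(\hat\theta+sk)$ is convex with values in $[0,r_n^2]$, so its derivative at zero is $O(r_n^2)$. Stationarity, A2 and the Cauchy–Schwarz inequality give

$$(7.1)\qquad O(r_n^2)=\mathbb P_nQ_{\hat\theta}k=\mathbb P_nQ_{\theta_0}k-\mathbb P_n\zeta(\hat\theta-\theta_0)+O(r_n^2).$$

By A3 and B1, $\mathbb P_n\zeta(\hat\theta-\theta_0)$ equals the corresponding coordinate of $\hat\beta-\beta_0$, up to $r_n^2$.

It remains to replace $k$ by $k_0$ in the first term on the right. For $s=\pm s_0$, put
$$\theta'=\tfrac12(\hat\theta+sk)+\tfrac12(\theta_0-sk_0)\in\Theta.$$
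Then $\mathrm{pen}_n(\theta')\le r_n^2$ and $\mathbb P_n(\theta'-\theta_0)^2\le Cr_n^2$. Since $M_n(\theta')\le M_n(\hat\theta)$, we have $\mathbb P_n(\ell_{\theta'}-\ell_{\theta_0})\le2r_n^2$. Taylor expansion yields $\mathbb P_nQ_{\theta_0}(\theta'-\theta_0)\le Cr_n^2$.

By concavity and B1, $\mathbb P_nQ_{\theta_0}(\hat\theta-\theta_0)\ge-r_n^2$. Since $2(\theta'-\theta_0)=(\hat\theta-\theta_0)+s(k-k_0)$, it follows that $s\,\mathbb P_nQ_{\theta_0}(k-k_0)\le Cr_n^2$ for both signs of $s$. Together with (7.1), this proves the expansion.

The remainder is always bounded, so $E|R_j|^2\le C\bar r_n^4$ and $\rho_{n,m}\le Cmn\bar r_n^4$. Lemma 5 completes the proof. □

PROOF OF THEOREM 2. Let $T$ be uniform on $[0,1]$, and let $Z=\pm1$ be a fair sign independent of $T$. Let $Y$ be an independent fair sign times $1$ if $Z=1$, and times $2$ if $Z=-1$. Take $\ell(y,u)=-(y-u)^2/2$.

Let $\Theta$ consist of the pairs with $|\beta|\le1$, $\sup|\eta|\le1$ and $\|\eta\|^2=\sum_t\eta(t)^2<\infty$. Write $\langle\cdot,\cdot\rangle$ for the corresponding inner product. Then A1–A3 hold with $\theta_0=0$, $k_0=z$, $\varphi=ZY$ and $\Sigma=5/2$.

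*Construction.* Put $\epsilon=n^{-2a}$ and $L=n\epsilon$. Let $\mathcal D$ be the set of possible samples $D$ of size $n-1$ or $n$ that have distinct $T_i$ and whose average $b_D$ of $Z_iY_i$ satisfies $|b_D|\le1/4$. Regard the responses and covariates as functions $Y_D,Z_D$ of $t$, equal to zero off the sample. For a small constant $c_*$, define
$$e_D=\frac{Y_D-b_DZ_D}{1+\epsilon},\qquad\xi_D=\sin\Big(L^{-1}\sum_tZ_D(t)\Big),$$
$$\eta_D=\epsilon(e_D+c_*\xi_DZ_D),\qquad\beta_D=b_D-c_*\epsilon\xi_D.$$
Then $\langle Z_D,e_D\rangle=0$ and $Y_D-\beta_DZ_D-\eta_D=e_D$. Take the convex penalty
$$n\,\mathrm{pen}_n(\eta)=3n\epsilon+\sup_{D\in\mathcal D}g_D(\eta),\qquad g_D(\eta)=\langle e_D,\eta\rangle-\tfrac\epsilon2\|e_D\|^2+\tfrac14\|\eta-\eta_D\|^2.$$
It is nonnegative, because changing the sign of $Y_D$ changes that of $e_D$, and $\|e_D\|^2\le6n$. The criterion is strictly concave and coercive, so it has a unique maximizer.

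*Identification of the fits.* We claim that the supremum at $\eta_D$ is attained by $D$. For $D'\in\mathcal D$,

$$(7.2)\qquad g_{D'}(\eta_D)-g_D(\eta_D)=-\tfrac\epsilon2\|e_{D'}-e_D\|^2+c_*\epsilon\xi_D\langle Z_D-Z_{D'},e_{D'}\rangle+\tfrac14\|\eta_D-\eta_{D'}\|^2.$$

Let $N$ be the number of points at which $Z_D\ne Z_{D'}$. The values of $|e_D|$ corresponding to $Z_D=0,1,-1$ lie in ranges separated by at least $1/3$. Hence $N\le9\|e_{D'}-e_D\|^2$.

The middle term of (7.2) is at most $Cc_*\epsilon N$. Also $(\xi_D-\xi_{D'})^2\le4N/L$, so the last term is at most $C(\epsilon^2+c_*^2\epsilon)\|e_{D'}-e_D\|^2$. Thus (7.2) is nonpositive for small $c_*$ and large $n$, which proves the claim.

For the sample $D$, replace the supremum by $g_D$. This gives a strictly convex minorant of the penalized sum of squares. The minorant is stationary at $(\beta_D,\eta_D)$, and by the claim it is exact there. So the fit is $(\beta_D,\eta_D)$.

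Except with exponentially small probability, the samples used by both fits belong to $\mathcal D$. W.h.p., $|\beta_D|\le C(n^{-1/2}\log n+\epsilon)$ and $\sup|\eta_D|\le C\epsilon$. The penalty is $O(\epsilon)$ at $\eta_D$ and at $0$, and it does not involve $\beta$. Hence B1–B3 hold with $k_\theta=z$ and $r_n^2=C\epsilon$.

*The jackknife.* Now let $\epsilon$ and $L$ take their values at sample size $n'$. The hypothesis implies $m\to\infty$ and $b/L^2\to0$. Put $U_j=\sum_{i\in B_j}Z_i$ and $U=\sum_jU_j$. With probability tending to one, all refits have the form just found. Taylor expansion of $\sin\{(U-U_j)/L\}$ then gives
$$\hat\beta_{(j)}=A-\frac1{n'}\sum_{i\in B_j}\{Z_iY_i-c_*\cos(U/L)Z_i\}+O(\epsilon U_j^2/L^2),$$
where $A$ does not depend on $j$.

The remainders are negligible, since $n'm\epsilon^2EU_1^4/L^4\le6b/L^2\to0$. The variables $ZY$ and $Z$ are uncorrelated, so
$$S^*_{n,m}=5/2+c_*^2\cos^2(U/L)+o_p(1).$$
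Finally, $1\ll L\ll n^{1/2}$, so $Ee^{2ijU/L}=\cos(2j/L)^{mb}\to0$ for each integer $j\ne0$. Hence $U/L$ is asymptotically uniform modulo $\pi$. □

PROOF OF THEOREM 3. Drop the subscript $n$ from the fits. A subscript $i$ now denotes evaluation at $X_i$. Put
$$\delta=\hat\theta-\check\theta,\qquad\hat Q=Q_{\hat\theta},\qquad\check Q=Q_{\check\theta},\qquad G=\ell_{\hat\theta}(X_1)-\ell_{\check\theta}(X_1).$$

*Step* 1. *The gap $G$.* Optimality of $\check\theta$ gives $M_n(\hat\theta)-M_n(\check\theta)\le G$. Optimality of $\hat\theta$ and strong concavity along the segment joining the fits give a lower bound. Together,

$$(7.3)\qquad cn\|\delta\|_n^2\le M_n(\hat\theta)-M_n(\check\theta)\le G\le C.$$

Since $\hat\theta$ is symmetric in the observations and $\check\theta$ is independent of $X_1$, condition B1 gives

$$(7.4)\qquad EG=E\,\mathbb P_n(\ell_{\hat\theta}-\ell_{\theta_0})+E\,P(\ell_{\theta_0}-\ell_{\check\theta})\le Cr_n^2.$$

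For Steps 2 and 3, we work on the event $\Omega$ on which B1, B2 and (5.1) hold and $|\mathbb P_n\zeta Z'-\mathrm{Id}|\le n^{-1/2}\log n$. It has probability $1-O(n^{-3})$.

*Step* 2. *The direction attached to one fit nearly solves the score equation of the other.* Let $k$ be a coordinate of $k_{\check\theta}$, and let $\dot p$ be the derivative of $\mathrm{pen}_n(\check\theta+sk)$ at $s=0$. Stationarity of $\check\theta$ gives

$$(7.5)\qquad\sum_{i=1}^n\check Q_ik_i-n\dot p=\check Q_1k_1.$$

Optimality of $\hat\theta$ and convexity of the penalty give, for all $\theta\in\Theta$,
$$\sum_i\hat Q_i(\theta_i-\hat\theta_i)\le n\{\mathrm{pen}_n(\theta)-\mathrm{pen}_n(\hat\theta)\}.$$
Take $\theta=\check\theta+sk$. By B2, $\mathrm{pen}_n(\theta)\le\mathrm{pen}_n(\check\theta)+s\dot p+r_n^2s^2$. By concavity, $\hat Q_i\delta_i\le\ell_{\hat\theta}(X_i)-\ell_{\check\theta}(X_i)$. Therefore, for $|s|\le s_0$,
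$$s\Big(\sum_i\hat Q_ik_i-n\dot p\Big)\le M_n(\hat\theta)-M_n(\check\theta)+nr_n^2s^2\le G+nr_n^2s^2.$$
Choose $s=\pm c\{G/(nr_n^2)\}^{1/2}$, or let $s\to0$ if $G=0$. This choice is admissible because $G\le C$ and $nr_n^2\ge1$. We obtain

$$(7.6)\qquad\Big|\sum_i\hat Q_ik_i-n\dot p\Big|\le C(nr_n^2G)^{1/2}.$$

*Step* 3. *Linearization.* From now on, let $k$ be the whole vector $k_{\check\theta}$. By the mean value theorem, $\check Q_i-\hat Q_i=\bar\omega_i\delta_i$, where
$$|\bar\omega_i-\omega_i|\le C(|\hat\theta_i-\theta_{0i}|+|\check\theta_i-\theta_{0i}|).$$
By B1 and B2, $\sum_i|\bar\omega_ik_i-\zeta_i|^2\le Cnr_n^2$. Combining (7.5) and (7.6), and using (7.3) with the Cauchy–Schwarz inequality, we get
$$|\check Q_1k_1-n\mathbb P_n\zeta\delta|\le C(nr_n^2G)^{1/2}.$$

Put $d_n=n(\hat\beta-\check\beta)$. Then
$$n\mathbb P_n\zeta\delta=(\mathbb P_n\zeta Z')d_n+n\mathbb P_n\zeta(\hat\eta-\check\eta),\qquad\|\hat\eta-\check\eta\|_n\le\|\delta\|_n+C|d_n|/n.$$
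Let $\tau_n=(K_n/n)^{1/2}+n^{-1/2}\log n$, which tends to zero. By (5.1) and (7.3),
$$|d_n-\check Q_1k_1|\le C\big[\{(nr_n^2+K_n)G\}^{1/2}+\epsilon_n+\tau_n|d_n|\big].$$
The vector $k$ is bounded, because $\check\theta\pm s_0k$ lies in $\Theta$ coordinatewise. So $\check Q_1k_1$ is bounded, and for large $n$ the term $\tau_n|d_n|$ may be replaced by $\tau_n$.

*Step* 4. *Expectations.* Squaring the last inequality and using (7.4) gives $E1_\Omega|d_n-\check Q_1k_1|^2\le C\kappa_n$.

On $\Omega$ we have $P\{(\check\theta-\theta_0)^2+|k-k_0|^2\}\le2r_n^2$. This inequality involves only $X_2,\dots,X_n$. Conditioning on those observations gives $E1_\Omega|\check Q_1k_1-\varphi(X_1)|^2\le Cr_n^2\le C\kappa_n$.

Off $\Omega$ we have $|d_n|\le Cn$, which contributes $O(1/n)$. □

PROOF OF THEOREM 4. Let $R=\hat\beta_n-\beta_0-\mathbb P_n\varphi$. Let $R^{(1)}$ be the same quantity with $X_1$ replaced by an independent copy. The two samples have the same $\check\beta_n$, so Theorem 3 gives
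$$E|R-R^{(1)}|^2\le C\kappa_n/n^2.$$

The first two refits share all but $b$ observations. Given the shared observations, $R_1$ and $R_2$ are i.i.d. Applying T1 conditionally, at sample size $n'$, we find $E|R_1-R_2|^2\le Cb\kappa_{n'}/n'^2$.

Since $\sum_j|R_j-\bar R|^2=m^{-1}\sum_{j<l}|R_j-R_l|^2$, it follows that
$$\rho_{n,m}=\tfrac12n'(m-1)E|R_1-R_2|^2\le C\kappa_{n'}\le C\bar\kappa_n$$
for every $m$. Theorem 1 and Lemma 5 complete the proof. □

PROOF OF LEMMA 1. (i) Complete the span of $\mathcal E$ in the norm $\|u\|_\lambda^2=Pu^2+\lambda_n^2J^2(u)$. Evaluation at $t$ is represented by an element $\psi_t$ with $\|\psi_t\|_\lambda^2\le L_n$. Apply T2 to $\zeta\psi_T$, which is centered by A3. Apply it also to the centered version of $\psi_T\otimes\psi_T$, in the Hilbert–Schmidt norm. W.h.p., for all $u$,
$$|\mathbb P_n\zeta u|\le C(L_n/n)^{1/2}\log n\,\|u\|_\lambda,\qquad|(\mathbb P_n-P)u^2|\le CL_nn^{-1/2}\log n\,\|u\|_\lambda^2.$$
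The second bound gives $\|u\|_\lambda\le2\|u\|_n$ for large $n$, and the first then gives (5.1).

(ii) Given the $T_i$, the variables $\zeta_i$ are independent, bounded and centered. Define $x_0$ by $x_0^{1-\gamma/2}=n^{-1/2}/\log^2n$. By Dudley's bound in its tail form, w.h.p. the following holds for each of the $O(\log n)$ relevant values $x=2^jx_0$, $j\ge0$:
$$\sup\{|\mathbb P_n\zeta u|:u\in\mathcal E-\mathcal E,\ \mathbb P_nu^2\le x^2\}\le Cn^{-1/2}x^{1-\gamma/2}\log n.$$
Hence,$$|\mathbb P_n\zeta u|\le Cn^{-1/2}\log n\,(x_0^{1-\gamma/2}+x_0^{-\gamma/2}\|u\|_n),$$
which is the assertion. □

In the remaining proofs, $D_n=\lambda_n^{-1/(2\nu)}$. By D5, $D_n\le Cn^{1/6}$.

PROOF OF LEMMA 2. By D1, $P(\theta-\theta_0)^2$ is comparable to

$$(7.7)\qquad|\beta-\beta_0|^2+(\alpha-\alpha_0)^2+\sum_r\|H_r-H_{0r}\|_2^2+\sum_r\|h_r-h_{0r}\|_2^2.$$

Indeed, the conditional variance of $Z$ controls the first term, and the other components are orthogonal under Lebesgue measure. The same facts show that the projection in D4 exists and that $I_0$ is positive definite. Also $|Q_{\theta_0}|\ge c$. Thus A1–A3 hold, with $k_0$ given by (2.2).

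*Condition* B1. Put $\|u\|_\lambda^2=Pu^2+\lambda_n^2J^2(u)$, where $J$ acts on the spline components. For $\delta\ge n^{-1/3}$, consider the class $\{\theta-\theta_0:\|\theta-\theta_0\|_\lambda\le\delta\}$. Its Rademacher average is at most
$$C\{(\delta/n)^{1/2}+\delta D_nn^{-1/2}\}\le C\delta n^{-1/3}.$$
Here (7.7) separates the components, and T6 handles the monotone ones. The others lie in a Hilbert ball of radius $C\delta$, in a space whose evaluation functionals have norm at most $CD_n$ by T5.

Let $g_\theta$ be any of
$$\ell_\theta-\ell_{\theta_0},\qquad(\theta-\theta_0)^2,\qquad\zeta(\theta-\theta_0),\qquad(H_r-H_{0r})^2.$$
Apply contraction and T4, with $x=\log^2n$, at dyadic values of $\delta$. W.h.p.,

$$(7.8)\qquad|(\mathbb P_n-P)g_\theta|\le Cn^{-1/3}(\|\theta-\theta_0\|_\lambda+n^{-1/3})$$

for all $\theta\in\Theta$ with $\lambda_nJ(\eta)\le C$.

Each fit satisfies $M_n(\theta)\ge M_n(\theta_0)-C$, and so lies in this set. Strong concavity gives $P(\ell_{\theta_0}-\ell_\theta)\ge cP(\theta-\theta_0)^2$. By (7.8),
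$$P(\ell_{\theta_0}-\ell_\theta)+\lambda_n^2J^2(\eta)\le C\lambda_n^2+Cn^{-1/3}(\|\theta-\theta_0\|_\lambda+n^{-1/3}).$$
Hence $\|\theta-\theta_0\|_\lambda\le C(n^{-1/3}+\lambda_n)$. Condition B1 and the bounds on $\alpha$ and $J(\eta)$ follow. By T5, also $\sup|h_r-h_{0r}|\le CD_nr_n\to0$. So, w.h.p., the constraints on $\alpha$, $\beta$ and the $h_r$ hold with a fixed margin.

*Conditions* B2 *and* B3. Condition B3 follows from D3 and D4. For B2, fix a monotone component $H$ of a fit, with true value $H_0$. Let $\phi$ be a coordinate of the corresponding $\phi_r$, extended to a bounded Lipschitz function on $\mathbb R$. Write $H_0(1)-H_0(0)=c_0-3\epsilon$, where $\epsilon>0$.

If $H(1)-H(0)\le c_0-\epsilon$, put $\phi_H=\phi$. Otherwise, let $\chi(x)$ be $x$ minus its nearest point in $[H_0(0),H_0(1)]$. Then $\chi(H(1))-\chi(H(0))\ge2\epsilon$. So there is a bounded number $c_H$ for which $\phi_H=\phi-c_H\chi$ takes the same value at $H(0)$ and $H(1)$.

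In both cases, $H+s\phi_H\circ H$ is nondecreasing and obeys the range constraint for all $|s|$ below a fixed constant. Moreover,
$$|\phi_H\circ H-\phi\circ H_0|\le C|H-H_0|.$$
Obtain $k_\theta$ from $k_0$ by replacing each $\phi\circ H_0$ with $\phi_H\circ H$, and move the integral of this function into the intercept. Then $(\mathbb P_n+P)|k_\theta-k_0|^2\le Cr_n^2$ by (7.7) and (7.8). Along each coordinate of $k_\theta$, the penalty is a quadratic in $s$ with coefficients $O(r_n^2)$. Enlarging the constant in $r_n$ gives B2. □

PROOF OF LEMMA 3. We treat $\hat\theta_n$. The argument for $\check\theta_n$ is the same on $X_2,\dots,X_n$, and inserting $X_1$ adds at most one jump. Fix $r$, and index the observations in increasing order of $V_r$.

*Jumps are minima of the cumulative score.* Put $\hat\sigma_j=\sum_{i\le j}Q_{\hat\theta_n}(X_i)$, and suppose that $\hat H_r$ jumps between observations $j$ and $j+1$. For $l>j$, lower its values at observations $j+1,\dots,l$ by a small amount. This preserves monotonicity and does not enlarge the range. By Lemma 2, the change in $\int\hat H_r$ can be absorbed by the intercept. Optimality therefore gives $\hat\sigma_l\ge\hat\sigma_j$. For $l<j$, raising the values at $l+1,\dots,j$ gives the same inequality.

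*A net.* Condition on all covariates, and put $L=\lceil n^{1/2}\rceil$. Consider the vectors of values, at the sample points, of those $\theta\in\Theta$ with $\lambda_nJ(\eta)\le r_n$. We cover them within $1/L$, in the maximum norm, by a set $\mathcal N$ of uniformly bounded vectors.

Rounding a monotone component to a grid of mesh $c/L$ leaves at most $(n+1)^{CL}$ possibilities. The spline components are covered using T5. Hence,
$$\log|\mathcal N|\le C\{L\log n+(Lr_n/\lambda_n)^{1/\nu}\}\le C\{L\log n+n^{1/6}D_n^2\}\le CL\log n.$$

Divide the indices into at most $L$ windows, each of at most $L$ consecutive observations. For $\vartheta\in\mathcal N$ and a given window, let $\sigma_j$ be the partial sums of $\dot\ell(\Delta_i,\vartheta_i)$ within that window. Suppose that $\vartheta$ approximates $\hat\theta_n$. Then these sums differ by at most a constant $C_1$ from the corresponding sums for $\hat\theta_n$. So every jump in the window occurs at an index with
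$$\sigma_j\le\min\sigma+2C_1.$$
Let $N$ be the number of such indices in the window.

*Few indices are near the minimum.* Fix $\vartheta$ and a window. The steps of $\sigma$ are independent and bounded. With probability at least $c$, the response is zero, and the step is then at most $-c_1<0$. Choose an integer $l_0$ with $l_0c_1>2C_1+1$.

The integer $y=\lfloor\min\sigma\rfloor$ has at most $CL$ possible values. For fixed $y$, consider the event that the walk never falls below $y$ but is at most $y+2C_1+1$ at $x$ or more indices. Select such indices successively, each the first one at least $l_0$ steps after its predecessor. These are stopping times. At least $x/l_0-1$ of them are followed by $l_0$ further steps in the window, and none is followed by $l_0$ zero responses. Therefore,
$$P(N\ge x)\le CL(1-c^{l_0})^{x/l_0-1}.$$
It follows that $Ee^{c_2N}\le CL$ for some $c_2>0$.

The windows are independent. So the probability that the sum of the $N$'s exceeds $x$ for some $\vartheta\in\mathcal N$ is at most $|\mathcal N|(CL)^Le^{-c_2x}$. Taking $x$ to be a large multiple of $L\log n$ completes the proof. □

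PROOF OF LEMMA 4. The difficulty is that short steps of different components may cancel on the sample. We remove the observations at which this can happen. The removal procedure is adapted from the core construction for sparse random graphs [1].

Divide each axis into $N=\lfloor n/\log^2n\rfloor$ equal intervals, and put $\bar n=n/N$. A *slab* is the set of $t$ for which one given coordinate lies in one given interval. Fix $\epsilon>0$, to be chosen below. The following statements hold w.h.p.

(a) Each slab contains between $c\bar n$ and $C\bar n$ observations. This is Chernoff's bound.

(b) $\mathbb P_ng^2\ge c\int g^2$ for every additive function $g$ whose components are constant on the intervals. This follows from T3 with $B=CN$.

(c) For any collection of $a\le N/\log n$ slabs, at most $\epsilon\bar na$ observations lie in two or more of them. This count is binomial with mean at most $Cn(a/N)^2=o(\bar na)$. For large $n$, it therefore exceeds $\epsilon\bar na$ with probability at most $e^{-\epsilon\bar na}$. There are at most $(CN)^a$ collections.

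(d) $|\sum_i\zeta_i1\{V_{ir}\in I\}|\le C(n|I|)^{1/2}\log n$ for every $r$ and every union $I$ of consecutive intervals. Since $E[\zeta\mid V_r]=0$, this follows from (a) and Hoeffding's inequality.

(e) $|\mathbb P_n\zeta f_r|\le CD_nn^{-1/2}\log n\,\{\|f_r\|_2+\lambda_nJ(f_r)\}$ for all $f_r$. This follows from T2 and T5, as in Lemma 1(i).

*Removing slabs.* Fix $u$. Let $\mathcal A$ initially consist of the slabs, on the axes $V_1,\dots,V_p$, on whose observations the corresponding $u_r$ is not constant. There are at most $pK$ of these. Then repeatedly add to $\mathcal A$ any other slab on these axes that has more than $2p\epsilon\bar n$ observations in slabs of $\mathcal A$.

Fewer than $pK$ additions occur. Otherwise, after $pK$ additions, more than $2p\epsilon\bar nK$ observations would lie in two or more slabs of $\mathcal A$, because each observation is counted at most $p$ times. Since $\mathcal A$ would then have at most $2pK$ slabs, this contradicts (c).

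Let $\mathcal B$ be the set of observations in the final slabs of $\mathcal A$. By (a), $|\mathcal B|\le CK\bar n$.

Let $g_r$ equal the common sample value of $u_r$ on each retained interval of axis $r$, and zero on the removed intervals. By moving constants into $u_1$, we may assume that $\int g_r=0$ for $r\ge2$ and that $\int f_r=0$ for all $r$. Put $g=\sum_rg_r$ and $f=\sum_rf_r$, so that $u=g+f$ at the observations outside $\mathcal B$. Define
$$\Lambda^2=\sum_r\|g_r\|_2^2+\sum_r\{\|f_r\|_2^2+\lambda_n^2J^2(f_r)\}.$$

*Comparison of norms.* Let $\bar f_r$ be $f_r$ averaged over each interval. By (a) and T5,
$$\mathbb P_n(f_r-\bar f_r)^2+\|f_r-\bar f_r\|_2^2\le CN^{-2}\|f_r'\|_2^2\le CN^{-2}D_n^4\Lambda^2=o(\Lambda^2).$$
Apply (b) to $g+\sum_r\bar f_r$, whose components are orthogonal under Lebesgue measure. This gives
$$\mathbb P_n(g+f)^2+\lambda_n^2J^2(f)\ge c\Lambda^2.$$

Each retained slab has at most $2p\epsilon\bar n$ observations in $\mathcal B$. Therefore $\sum_{i\in\mathcal B}g_r^2(V_{ir})\le2p\epsilon n\|g_r\|_2^2$. By T5, $\sum_{i\in\mathcal B}f^2(T_i)\le CK\bar nD_n^2\Lambda^2=o(n)\Lambda^2$. Hence,

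$$(7.9)\qquad n^{-1}\sum_{i\in\mathcal B}(g+f)^2(T_i)\le\{C\epsilon+o(1)\}\Lambda^2.$$

The constants $c$ and $C$ here do not depend on $\epsilon$. Taking $\epsilon$ small and subtracting (7.9) from the preceding lower bound, we obtain $\Lambda\le C\|u\|_n$.

*Conclusion.* Each $g_r$ is constant on each set of a partition of $[0,1]$ into at most $CK$ unions of consecutive intervals. By (d) and the Cauchy–Schwarz inequality,
$$|\mathbb P_n\zeta g|\le C(K/n)^{1/2}\log n\,\Lambda.$$
By (e), the same bound holds for $|\mathbb P_n\zeta f|$, since $D_n^2\le CK$. Finally, $u-g-f$ vanishes at the observations outside $\mathcal B$. So (7.9) gives
$$|\mathbb P_n\zeta(u-g-f)|\le C(|\mathcal B|/n)^{1/2}(\|u\|_n+\Lambda).$$
Since $|\mathcal B|\le CK\log^2n$, adding the three bounds proves the lemma. □

PROOF OF THEOREM 5. Lemma 2 gives A1–A3 and B1–B3. By Lemma 3, w.h.p. Lemma 4 applies to $u=\hat\eta_n-\check\eta_n$. Thus (5.1) holds with $K_n=Cn^{1/2}\log^3n$ and $\epsilon_n=0$. By D5,
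$$\kappa_n\le C(n^{-1/6}+n^{1/2}\lambda_n^2)\log^3n\to0,$$
so condition C holds. The conclusions follow from Theorems 1, 3 and 4. If the model is correct, then $E[Q_{\theta_0}^2\mid Z,T]=E[\omega\mid Z,T]$, and hence $\Sigma=I_0^{-1}$. □
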